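# BEYOND CURVATURE CORRECTION: OPTIMAL LANGEVIN SAMPLING ON MANIFOLDS FROM AN INEXACT PROJECTION ALONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study sampling from a Gibbs law on a manifold that is known only through learned operators. The IIL scheme of Anonymous (2026) has stationary bias $O(\varepsilon_\pi+\varepsilon_P+\varepsilon_{\mathrm{II}}+h)$ against smooth test functions. The four terms are the projection, tangent and curvature errors and the step size. We remove the last three terms and strengthen the metric to $W_\infty$. We construct two Metropolis-adjusted landing schemes that query only values of a measurable approximate projection and have bias $O(\varepsilon_\pi)$, uniformly in the step size. No algorithm improves this order. The first scheme reaches $W_1$ error $O(\varepsilon_\pi)$ after $O(\log(1/\varepsilon_\pi))$ queries. The second uses two queries per step and needs accuracy only within distance $O(\sqrt{\varepsilon_\pi})$ of the manifold. It also yields bounds that are linear in the excess denoising loss of a score model and in the Hausdorff error of a reconstructed manifold.

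## 1 INTRODUCTION

When measurements do not determine an unknown signal, one may wish to explore all plausible signals that fit them. Let the plausible signals form a manifold $\mathcal M\subset\mathbb R^d$, and let $U$ measure the misfit. Anonymous (2026), called [A] below, proposes to sample

$$\mu(dp)\propto e^{-\beta U(p)}\,\mathrm{vol}_{\mathcal M}(dp),\qquad \beta>0. \tag{1}$$

This law depends on the support of the training data but not on their density. The difficulty is that $\mathcal M$ is available only through a denoiser $\widehat\pi$ that approximates the nearest-point projection $\pi$.

**The known guarantee.** The IIL scheme of [A] combines a tangent Langevin step of size $h$, a curvature correction and a landing drift. Its main theorem ([A, Theorems 3 and 33]) states that, for a fixed and sufficiently large landing strength, every invariant law $\mu_h$ satisfies

$$\mathrm{dist}_{\mathcal F}(\mu_h,\mu)=O(\varepsilon_\pi+\varepsilon_P+\varepsilon_{\mathrm{II}}+h). \tag{2}$$

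Here $\mathrm{dist}_{\mathcal F}$ tests against the unit ball of $C^{2,\alpha}$. The comparison in [A, Theorem 18] gives $\mathrm{dist}_{\mathcal F}\lesssim W_1$, but in the other direction only $W_1\lesssim\mathrm{dist}_{\mathcal F}^{1/(2+\alpha)}$. If the Jacobian of the denoiser has error $\eta_J$, the estimator of [A] has $\varepsilon_{\mathrm{II}}=O(\eta_J^{2/3}+\varepsilon_\pi)$. Thus (2) requires both accurate derivatives and a small step.

**Designing the invariant law.** We build an explicit ambient density from values of $\widehat\pi$, preserve it exactly by a Metropolis test, and report denoised states. The density has pointwise error of order $\sqrt{\varepsilon_\pi}$. The main point of the analysis is that the leading part of this error cancels on integration, leaving a transport error of order $\varepsilon_\pi$.

**Contributions.**

- **Optimal stationary bias.** Under weaker regularity and oracle assumptions than those of [A], we replace (2) by $W_\infty=O(\varepsilon_\pi)$ (Theorem 3). A matching lower bound holds at every manifold (Proposition 4).
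- **Convergence rates.** We prove uniqueness of the invariant law and quantitative geometric convergence. A constant step size gives $O(\log(1/\varepsilon_\pi))$ queries in total.
- **Weaker geometric access.** We obtain bounds from mean-square score errors (Corollary 5) and from Hausdorff-accurate sets (Corollary 6).

### 1.1 Related Work

**Sampling with exact geometry.** Bharath et al. (2025) prove first-order bias for unadjusted manifold Langevin schemes, and Laurent & Vilmart (2022) construct a second-order scheme. Metropolis adjustment removes discretization bias in Euclidean space (Roberts & Tweedie, 1996) and on exactly known manifolds (Zappa et al., 2018). Our landing drift follows Jeon et al. (2026) and [A]. With inexact geometry the Metropolis ratio for (1) is unavailable, so one must first find a suitable density to preserve.

**Sampling with inexact geometry.** Besides [A], the closest result is that of Banerjee & Bhattacharyya (2026). They run a Metropolis chain penalized by the distance to a set with Hausdorff error $\Delta$. On $C^2$ manifolds they obtain $W_2$ error $O(\sqrt\Delta)$, which is sharp for their family of targets. Li et al. (2026) prove that tempered-score diffusions recover manifold volume in the small-noise limit, assuming a gradient score or a WKB form of the stationary law. Kawasaki-Borruat et al. (2026) prove consistency of diffusions built from point clouds. Divol (2022) estimates the volume measure from samples using local polynomial patches.

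**Origins of the two weights.** With an exact projection, our first weight rests on the coarea identity that Kublik & Tsai (2016) use, together with finite differences, for quadrature on curves and surfaces. Our contribution is its stability under arbitrary measurable errors. The second weight is built from the noise-and-denoise chain (Bengio et al., 2013). It is motivated by the classical fact that drift does not affect the leading short-time return probability of a diffusion.

## 2 PRELIMINARIES AND NOTATION

Write $\mathsf d(x)=\mathrm{dist}(x,\mathcal M)$, $\mathcal T_s=\{\mathsf d<s\}$ and $\mathcal K_s=\{\mathsf d\le s\}$. Let $P(p)$ be the tangent projector, $N_p$ the normal space, and $f_1,\dots,f_d$ the standard basis. Wasserstein distances use the Euclidean cost. In particular, $W_\infty(\nu,\mu)\le t$ means that some coupling has distance at most $t$ almost surely.

**Assumption 1** (Regularity). $\mathcal M$ is a compact, connected $C^4$ submanifold without boundary, of dimension $1\le r<d$ and reach at least $\tau$. The potential $U$ is $C^2$ on $\mathcal T_\tau$. A radius $0<\tau_{\rm or}<\tau$ and a landing strength $\ell\ge0$ are fixed.

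**Assumption 2** (Inexact projection). The map $\widehat\pi$ is Borel, and $e:=\widehat\pi-\pi$ satisfies $\|e\|\le\varepsilon$ on the query tube specified in Section 3.1.

The query tube is always contained in $\mathcal K_{\tau_{\rm or}}$, so the assumptions of [A] imply ours with $\varepsilon=\varepsilon_\pi$. Constants $c,C>0$ depend on $\mathcal M,d,\tau_{\rm or},\beta,\ell$ and the $C^2$ norm of $U$ on $\mathcal K_{\tau_{\rm or}}$. They never depend on $\widehat\pi$, $\varepsilon$, $h$ or the scale $\delta$ introduced below.

We use the standard tubular coordinates $x=p+n$, $n\in N_p$ (see Leobacher & Steinicke, 2021). The map $\pi$ is $C^3$ on $\mathcal T_\tau$, and

$$dx=\det(I+S_p[n])\,dn\,\mathrm{vol}_{\mathcal M}(dp),\qquad D\pi(p+n)=(I+S_p[n])^{-1}P(p). \tag{3}$$

The shape operator $S_p[n]$ acts on $T_p\mathcal M$ and is linear in $n$. The eigenvalues of $I+S_p[n]$ lie in $[c,C]$ for $\|n\|\le\tau_{\rm or}$. For Lipschitz $g$ on $\mathcal M$, put $\widetilde g=g\circ\pi$. Then, for $0<s\le\tau_{\rm or}$,

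$$\int_{\mathcal K_s}|\widetilde g|\,dx\asymp s^{d-r}\mu(|g|),\qquad \int_{\mathcal K_s}\|\nabla\widetilde g\|\,dx\le Cs^{d-r}\mu(\|\nabla_{\mathcal M}g\|). \tag{4}$$

We write $\|g\|_{1,1}=\mu(|g|)+\mu(\|\nabla_{\mathcal M}g\|)$. Since $\mathcal M$ is compact and connected, it satisfies the $L^1$ and $L^2$ Poincaré inequalities. Also $\mathrm{vol}_{\mathcal M}(B(p,s))\asymp s^r$ for $p\in\mathcal M$ and $s\le\tau_{\rm or}$.

Two flat examples motivate the construction. Neither is used in the proofs.

### 2.1 Projection accuracy without derivative accuracy

**Example 1.** *Let $\mathcal M=\mathbb R\times\{0\}$ and $\widehat\pi(x)=(x_1+\varepsilon\sin(x_1/\varepsilon),0)$. The projection error is $\varepsilon$, but the tangent estimator $D\widehat\pi$ has error one. The right side of (2) does not tend to zero with $\varepsilon$.*

### 2.2 Cancellation of projection bias around a cycle

**Example 2.** *On the same line, let $\widehat\pi(x)=(x_1+\varepsilon,0)$. Repeated projection amplifies this shift to a bias $\varepsilon/h$ [A, Example 1]. Now multiply the Gaussian densities of a step from $\widehat\pi(z)$ to $z'$ and of a step from $\widehat\pi(z')$ back to $z$. The tangential exponent is proportional to*

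$$(z_1'-z_1-\varepsilon)^2+(z_1-z_1'-\varepsilon)^2=2(z_1'-z_1)^2+2\varepsilon^2.$$

*The term linear in $\varepsilon$ cancels.*

## 3 VOLUME-WEIGHTED LANDING

### 3.1 The JL- and CL-schemes

Each scheme is specified by a weight $w$ on $\mathbb R^D$, depending on a scale $\delta>0$, and by a radius $R$. Its state space is $\Omega=\{w>0\}$.

**Jacobian-weighted landing (JL).** Set $D=d$ and $R=\rho:=\tau_{\rm or}/4$. The query tube is $\mathcal K_{\tau_{\rm or}}$. Let $\det_r$ denote the sum of the principal $r\times r$ minors, and let $\widehat J(x)$ have columns $(\widehat\pi(x+\delta f_j)-\widehat\pi(x-\delta f_j))/(2\delta)$. For $x\in\mathcal K_{3\rho}$ define

$$w(x)=\mathbf 1\{\|x-\widehat\pi(x)\|\le\rho\}\;e^{-\beta U(\widehat\pi(x))-\beta\ell\|x-\widehat\pi(x)\|^2/2}\;{\det}_r\widehat J(x), \tag{5}$$

and set $w=0$ elsewhere. The determinant is positive under the conditions of Theorem 3.

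**Cycle-weighted landing (CL).** Set $D=2d$ and $R=3\delta$. The query tube is $\mathcal K_{5\delta}$. Let $\psi=e^{-\beta U/2}$ and $\kappa(u)=(1-\|u\|^2)_+^3$, which is $C^2$. For $z,z'\in\mathcal K_{5\delta}$ define

$$w(z,z')=\psi(\widehat\pi(z))\,\psi(\widehat\pi(z'))\;\kappa\Big(\frac{z'-\widehat\pi(z)}\delta\Big)\,\kappa\Big(\frac{z-\widehat\pi(z')}\delta\Big), \tag{6}$$

and set $w=0$ elsewhere.

**The update.** Let $b(z)=-\nabla U(\widehat\pi(z))+\ell(\widehat\pi(z)-z)$, applied to each $d$-dimensional block of the state. From $X_k\in\Omega$, propose

$$Y=X_k+h\,b(X_k)+\sqrt{2\beta^{-1}h}\,\xi_k,\qquad\xi_k\sim\mathcal N(0,I_D),$$

and denote the proposal density by $q$. Reject if $\|Y-X_k\|>R$ or $w(Y)=0$. Otherwise accept with probability

$$\frac12\min\Big\{1,\frac{w(Y)\,q(Y,X_k)}{w(X_k)\,q(X_k,Y)}\Big\}. \tag{7}$$

The output $\widehat p_k$ is $\widehat\pi$ applied to the first block of $X_k$.

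A step costs at most $2d+1$ new values of $\widehat\pi$ for JL, and two for CL. Proposals that pass the radius test automatically lie in the tubes on which (5) and (6) are defined (Appendices B and C). The algorithms therefore never test membership in an unknown set. One can start JL at a data point $p\in\mathcal M$, and CL at $(p,p)$.

### 3.2 Stationary error from projection values alone

**Theorem 3** (Stationary accuracy and convergence). *Under Assumptions 1 and 2 there are constants $\delta_0,h_0>0$ and $c_0\in(0,1/8]$, with $c_0=1/8$ for CL, such that the following holds. Let $0<\delta\le\delta_0$, $\varepsilon\le c_0\delta$ and $0<h\le h_0$. Then each scheme has a unique invariant law on $\Omega$, and its stationary output law $\nu$ does not depend on $h$.*

*(a) Both schemes satisfy*

$$W_\infty(\nu,\mu)\le C\Big(\delta^2+\frac{\varepsilon^2}{\delta^2}\Big).$$

*In particular, for $0<\varepsilon\le\min\{\delta_0,c_0\}^2$, the choice $\delta=\sqrt\varepsilon$ gives*

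$$W_\infty(\nu,\mu)\le C\varepsilon. \tag{8}$$

*(b) Suppose $h\ge16\varepsilon^2$ for JL, or $h=\delta^2$ for CL. From every initial state in $\Omega$,*

$$\|\mathrm{Law}(\widehat p_k)-\nu\|_{\rm TV}\le Ch^{-D/4}e^{-chk}.$$

*(c) Let $\bar\varepsilon^{\,2}$ be the Lebesgue average of $\|e\|^2$ over $\mathcal K_{2\delta}$. Then CL satisfies*

$$W_1(\nu,\mu)\le C\Big(\delta^2+\frac{\bar\varepsilon^{\,2}}{\delta^2}\Big).$$

The proof is in Appendices A–E. The table compares the result with [A, Theorem 3] at fixed landing strength. Recall that $\mathrm{dist}_{\mathcal F}\lesssim W_1\le W_\infty$.

| Scheme | Geometric access | Metric | Order of bias bound |
|---|---|---|---|
| Hard projection | $\widehat\pi,\widehat P$ | $\mathrm{dist}_{\mathcal F}$ | $\varepsilon_\pi/h+\varepsilon_P+h$ |
| HL | $\widehat\pi,\widehat P,\widehat H$ | $\mathrm{dist}_{\mathcal F}$ | $\varepsilon_\pi+\varepsilon_P+\varepsilon_H+\sqrt h$ |
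| IIL | $\widehat\pi,\widehat P,\widehat{\mathrm{II}}$ | $\mathrm{dist}_{\mathcal F}$ | $\varepsilon_\pi+\varepsilon_P+\varepsilon_{\mathrm{II}}+h$ |
| **JL, CL** | $\widehat\pi$ | $W_\infty$ | $\varepsilon_\pi$ |

Take JL with $h=h_0$ and $\delta=\sqrt\varepsilon$. After $O(\log(1/\varepsilon))$ steps, its output can be coupled within $C\varepsilon$ of an exact sample, except with probability $\varepsilon$. Its $W_1$ error is then $O(\varepsilon)$. By contrast, (2) is of order $\varepsilon$ only if $h=O(\varepsilon)$, so that one unit of diffusion time takes at least of order $1/\varepsilon$ steps.

The order in (8) is optimal, even for smooth test functions and with equally accurate tangent and curvature oracles.

**Proposition 4** (Lower bound). *For every $(\mathcal M,U)$ satisfying Assumption 1, there are $g\in C_c^3(\mathbb R^d)$ and $c>0$ with the following property. For all small $\varepsilon$, some translate $\mathcal M'$ of $\mathcal M$ shares with $\mathcal M$ a single family of oracles $(\widehat\pi,\widehat P,\widehat H,\widehat{\mathrm{II}})$ whose four errors, in the sense of [A, Assumption 1], are at most $\varepsilon$ for both manifolds. Let $\mu'$ be the target (1) on $\mathcal M'$. The output law $\nu$ of any algorithm given these oracles, $U$, and a common initial point satisfies*

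$$\max\{|\nu(g)-\mu(g)|,\ |\nu(g)-\mu'(g)|\}\ge c\varepsilon .$$

### 3.3 Projections from scores and reconstructed sets

Suppose the data have a positive Lipschitz density $f_{\rm data}$ on $\mathcal M$. Let $q_\sigma$ be their law convolved with $\mathcal N(0,\sigma^2I)$, and let $s_\sigma=\nabla\log q_\sigma$.

**Corollary 5** (Learned scores). *Let $\sigma$ be small, and let a Borel field $\widehat s$ satisfy $\|\widehat s-s_\sigma\|\le1/(10\sigma)$ on $\mathcal K_{5\sigma}$. Then CL with $\delta=\sigma$ and $\widehat\pi(x)=x+\sigma^2\widehat s(x)$ satisfies*

$$W_1(\nu,\mu)\le C\big(\sigma^2+\sigma^2\,\mathbb E_{q_\sigma}\|\widehat s-s_\sigma\|^2\big),$$

*where $C$ and the threshold for $\sigma$ also depend on $f_{\rm data}$.*

The second term is the excess noise-prediction loss of the model. No derivative of $\widehat s$ appears.

**Corollary 6** (Reconstructed sets). *Let $A$ be any compact set within Hausdorff distance $\Delta$ of $\mathcal M$, where $\Delta>0$ is small. Put $\delta=\sqrt\Delta$ and*

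$$\widehat\pi(x)=x-\sum_{j=1}^d\frac{\mathrm{dist}(x+\delta f_j,A)^2-\mathrm{dist}(x-\delta f_j,A)^2}{4\delta}\,f_j .$$

*Then CL satisfies $W_\infty(\nu,\mu)\le C\Delta$.*

On $C^4$ manifolds this improves the $O(\sqrt\Delta)$ guarantee of Banerjee & Bhattacharyya (2026) in both order and metric. Both corollaries are proved in Appendix G.

## 4 CONCLUSION

The best achievable sampling bias with an $\varepsilon$-accurate projection is of order $\varepsilon$. Reaching it requires no tangent oracle, no curvature oracle and no vanishing step size.

The guarantee concerns new schemes, since the term $h$ is attained for IIL itself [A, Example 3]. Our schemes evaluate $U$ as well as $\nabla U$, and they do not aim to reproduce paths of the manifold diffusion. Tuning $\delta$ uses an upper bound on $\varepsilon$, and JL uses the dimension $r$. As in [A], the dependence of constants on $d$ is not tracked; ours may be exponential. We make no claim about empirical performance.

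## A FROM WEAK ERROR TO UNIFORM TRANSPORT

Throughout the appendices, $h_0=\min\{1,\rho/3\}^2$, $\delta_0\le\sqrt{h_0}$ and $\varepsilon\le\delta/8$. We write

$$\eta=\delta^2+\varepsilon^2/\delta^2\ge2\varepsilon,\qquad \Pi(dx)=w(x)\,dx\Big/\int w,$$

and let $\nu$ be the law of the output when the state has law $\Pi$.

The first lemma is a $W_\infty$ counterpart of known comparisons between Wasserstein distances and negative Sobolev norms (Peyre, 2018; Divol, 2022). It uses the theorem of Strassen (1965): for probability measures on a compact metric space, $W_\infty(\nu_0,\mu)\le t$ if $\nu_0(A)\le\mu\{\mathrm{dist}(\cdot,A)\le t\}$ for every closed set $A$.

**Lemma 7** (Transport bound). *Let $\lambda$ be a finite measure on $\mathcal M$, and let $a,\gamma>0$. Suppose that $\lambda\ge a\mu$ and that $|\lambda(g)-\mu(g)|\le\gamma\|g\|_{1,1}$ for all Lipschitz $g$. Then $\nu_0=\lambda/\lambda(\mathcal M)$ satisfies $W_\infty(\nu_0,\mu)\le C\gamma/a$.*

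*Proof.* Put $a'=a/\lambda(\mathcal M)\in(0,1]$, so that $\nu_0\ge a'\mu$. Let $C_P$ be the $L^1$ Poincaré constant of $\mu$, and set $t=(1+C_P)\gamma/a$. Applying the hypothesis to $g-\mu(g)$ gives

$$\nu_0(g)\le\mu(g)+a't\,\mu(\|\nabla_{\mathcal M}g\|).$$

For a nonempty closed $A\subset\mathcal M$, take $g=(1-\mathrm{dist}(\cdot,A)/t)_+$ and $B=\{0<g<1\}$. The gradient of a Lipschitz function vanishes almost everywhere on each level set. Hence $\|\nabla_{\mathcal M}g\|\le\mathbf 1_B/t$ almost everywhere, and

$$\nu_0(A)+a'\mu(g\mathbf 1_B)\le\nu_0(g)\le\mu(A)+\mu(g\mathbf 1_B)+a'\mu(B).$$

It follows that

$$\nu_0(A)\le\mu(A)+(1-a')\mu(g\mathbf 1_B)+a'\mu(B)\le\mu(A\cup B).$$

Strassen's theorem completes the proof. □

## B STATIONARY BIAS OF THE JL-SCHEME

**Proposition 8.** *For sufficiently small $\delta_0$ and $c_0$, the weight (5) satisfies*

$$\mathcal K_{\rho-\varepsilon}\subset\Omega\subset\mathcal K_{\rho+\varepsilon},\qquad c\le w\le C\ \text{ on }\Omega, \tag{9}$$

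*and $W_\infty(\nu,\mu)\le C\eta$.*

In particular, proposals that pass the radius test lie in $\mathcal K_{3\rho}$, and all queries lie in $\mathcal K_{4\rho}$.

*Proof.* Put $\theta=\delta+\varepsilon/\delta$. Then $\theta^2\le2\eta$ and $\delta\theta=\delta^2+\varepsilon\le\theta^2$.

**Step 1: each column error is the derivative of a smaller function.** On $\mathcal K_{3\rho}$ define

$$E_j=\widehat Jf_j-\partial_j\pi,\qquad B_j(x)=\frac1{2\delta}\int_{-\delta}^{\delta}\widehat\pi(x+tf_j)\,dt-\pi(x).$$

Taylor's theorem for $\pi$ and the bound $\|e\|\le\varepsilon$ give

$$\|E_j\|\le\varepsilon/\delta+C\delta\le C\theta,\qquad\|B_j\|\le\varepsilon+C\delta^2\le C\theta^2. \tag{10}$$

On every segment in $\mathcal T_{3\rho}$ parallel to $f_j$, the first term of $B_j$ is a moving average of a bounded measurable function. Thus $B_j$ is Lipschitz on that segment, and $\partial_jB_j=E_j$ almost everywhere on it.

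**Step 2: expansion of the weight.** By (3), $D\pi$ has exactly $r$ nonzero eigenvalues. Since $\det_r$ is the $r$-th elementary symmetric function of the eigenvalues,

$$\mathcal J(p+n):={\det}_rD\pi(p+n)=1/\det(I+S_p[n])\asymp1 .$$

Since $\det_r$ is a polynomial in the entries,

$${\det}_r\widehat J=\mathcal J+L+O(\theta^2),\qquad L=\sum_j\langle A_j,E_j\rangle.$$

Each $A_j$ is a polynomial in $D\pi$, so it has bounded $C^1$ norm on $\mathcal K_{3\rho}$. For small $\theta$ we obtain $\det_r\widehat J\asymp1$. Also $\big|\|x-\widehat\pi(x)\|-\mathsf d(x)\big|\le\varepsilon$ by the triangle inequality, as in [A, Lemma 8]. This proves (9).

Let $\varphi=\exp(-\beta U\circ\pi-\beta\ell\mathsf d^2/2)$ and $w_0=\mathbf 1_{\mathcal K_\rho}\varphi\mathcal J$. The factor $\mathcal J$ cancels the Jacobian in (3), and the remaining normal integral does not depend on $p$. Hence $\pi_\#(w_0\,dx)=Z\mu$ for a constant $Z>0$. Moreover,

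$$w-w_0=\begin{cases}\varphi L+O(\theta^2),&\mathsf d\le\rho-\varepsilon,\\ O(1),&\rho-\varepsilon<\mathsf d\le\rho+\varepsilon,\\0,&\mathsf d>\rho+\varepsilon.\end{cases} \tag{11}$$

The middle region has volume $O(\varepsilon)$ in each normal fibre. Every fibre integral of $|w-w_0|$ is therefore $O(\theta)$. For small $\delta_0$ and $c_0$, the measure $\lambda=Z^{-1}\pi_\#(w\,dx)$ thus satisfies $\lambda\ge\mu/2$.

**Step 3: integration by parts.** Set $\chi=\min\{1,(\rho-\mathsf d)_+/\delta\}$ and $\mathcal R=w-w_0-\chi\varphi L$. By (10) and (11), $\mathcal R$ is

- $O(\theta^2)$ on $\mathcal K_{\rho-\delta}$,
- $O(\theta)$ where $\rho-\delta<\mathsf d\le\rho-\varepsilon$,
- $O(1)$ where $\rho-\varepsilon<\mathsf d\le\rho+\varepsilon$, and zero beyond.

Each fibre integral of $|\mathcal R|$ is at most $C(\theta^2+\delta\theta+\varepsilon)\le C\theta^2$. Hence $|\int\widetilde g\,\mathcal R|\le C\theta^2\mu(|g|)$ for Lipschitz $g$.

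The function $\widetilde g\chi\varphi A_j$ is Lipschitz and supported in $\mathcal K_\rho$. Step 1 permits integration by parts on lines parallel to $f_j$, and Fubini's theorem gives

$$\Big|\int\widetilde g\chi\varphi L\Big|=\Big|\sum_j\int\langle\partial_j(\widetilde g\chi\varphi A_j),B_j\rangle\Big|\le C\theta^2\int_{\mathcal K_\rho}\Big(\|\nabla\widetilde g\|+|\widetilde g|\,(1+\|\nabla\chi\|)\Big).$$

The gradient of $\chi$ is at most $1/\delta$ and is supported on a set of fibre volume $O(\delta)$. By (3) and (4), the right side is at most $C\theta^2\|g\|_{1,1}$.

We have shown that $|\lambda(g)-\mu(g)|\le C\eta\|g\|_{1,1}$. Lemma 7 gives $W_\infty(\pi_\#\Pi,\mu)\le C\eta$. Replacing $\pi$ by $\widehat\pi$ moves each output by at most $\varepsilon\le\eta$. □

## C STATIONARY BIAS OF THE CL-SCHEME

### C.1 Support of the weight

Suppose that $z,z'\in\mathcal K_{5\delta}$ and that $y,y'$ lie within $\delta/8$ of $\pi(z),\pi(z')$, respectively. If $\|z'-y\|\le\delta$ and $\|z-y'\|\le\delta$, then

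$$\mathsf d(z')\le\|z'-\pi(z)\|\le\tfrac98\delta,\qquad \mathsf d(z)\le\|z-\pi(z')\|\le\tfrac98\delta. \tag{12}$$

In particular, $(z,z')$ belongs to the symmetric set

$$Q=\{(z,z')\in\mathcal K_{2\delta}\times\mathcal K_{2\delta}:\|z-z'\|\le3\delta\}.$$

This applies to every point of $\Omega$. Both blocks of a proposal that passes the radius test therefore lie in $\mathcal K_{5\delta}$. For each $z\in\mathcal K_{2\delta}$, the section of $Q$ at $z$ contains $B(\pi(z),\delta)$, so it has volume $\asymp\delta^d$.

Conversely, suppose $z,z'$ lie within $\delta/8$ of some $p\in\mathcal M$. Then $\|\pi(z)-p\|\le\delta/4$, so $\|z'-\widehat\pi(z)\|\le\delta/2$. The same holds with $z,z'$ exchanged. Thus

$$\|z-p\|,\ \|z'-p\|\le\delta/8\quad\Longrightarrow\quad w(z,z')\ge c. \tag{13}$$

### C.2 Exact projection

Let $w_0$ be the weight (6) with $\pi$ in place of $\widehat\pi$.

**Lemma 9.** *There is $Z\asymp\delta^{2d-r}$ such that, for all Lipschitz $g$,*

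$$\Big|Z^{-1}\iint\widetilde g(z)\,w_0(z,z')\,dz\,dz'-\mu(g)\Big|\le C\delta^2\mu(|g|).$$

*Proof.* Substitute $z=p+\delta m$ and $z'=p+\delta u$, with $m\in N_p$ and $u\in\mathbb R^d$. The weight vanishes unless $\|u\|\le1$ and $\|m\|\le1$. By (3), the double integral equals $\delta^{2d-r}\int_{\mathcal M}g\,I_\delta\,d\mathrm{vol}_{\mathcal M}$, where

$$I_\delta(p)=\iint_{\|m\|,\|u\|\le1}\psi(p)\,\psi(\pi(z'))\,\kappa(u)\,\kappa\Big(m-\frac{\pi(z')-p}\delta\Big)\det(I+\delta S_p[m])\,du\,dm .$$

With $P=P(p)$, we have uniformly

$$\pi(p+\delta u)=p+\delta Pu+\tfrac12\delta^2D^2\pi(p)[u,u]+O(\delta^3). \tag{14}$$

As $\psi$ and $\kappa$ are $C^2$, the integrand equals $\psi(p)^2\kappa(u)\kappa(m-Pu)+\delta\,T(m,u)+O(\delta^2)$, where

$$T=\psi(p)\kappa(u)\Big[\big(\langle\nabla\psi(p),Pu\rangle+\psi(p)\operatorname{tr}S_p[m]\big)\kappa(m-Pu)-\tfrac12\psi(p)\big\langle\nabla\kappa(m-Pu),D^2\pi(p)[u,u]\big\rangle\Big].$$

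The function $T$ is odd under $(m,u)\mapsto(-m,-u)$, so its integral vanishes. By rotation invariance, $c_\kappa=\iint\kappa(u)\kappa(m-Pu)\,du\,dm>0$ depends only on $d$ and $r$. Hence $I_\delta(p)=c_\kappa e^{-\beta U(p)}+O(\delta^2)$. Take $Z=c_\kappa\delta^{2d-r}\int e^{-\beta U}d\mathrm{vol}_{\mathcal M}$. □

### C.3 Cancellation of the first-order oracle error

Define $\omega(z)=\delta^2+\|e(z)\|^2/\delta^2$, and note that $\|e\|\le\omega$.

**Lemma 10.** *For all Lipschitz $g$,*

$$\Big|\iint\widetilde g(z)\,(w-w_0)\Big|\le C\iint_Q\big(\omega(z)+\omega(z')\big)\Big(|\widetilde g(z)|+\frac{|\widetilde g(z')-\widetilde g(z)|}\delta\Big)dz\,dz'. \tag{15}$$

*Proof.* Replace $\widehat\pi$ by $\pi+te$ in (6), for $t\in[0,1]$. By (12), all these weights vanish outside $Q$. Their second derivative in $t$ is at most $C\delta^{-2}(\|e(z)\|^2+\|e(z')\|^2)$ in absolute value. In the first derivative, the terms that differentiate $\psi$ are $O(\|e(z)\|+\|e(z')\|)$. Therefore

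$$w-w_0=-\frac{\langle e(z),G(z,z')\rangle+\langle e(z'),G(z',z)\rangle}{\delta}+O\big(\omega(z)+\omega(z')\big)\mathbf 1_Q, \tag{16}$$

where

$$G(z,z')=\psi(\pi(z))\,\psi(\pi(z'))\,\kappa\Big(\frac{z-\pi(z')}\delta\Big)\nabla\kappa\Big(\frac{z'-\pi(z)}\delta\Big)$$

is bounded and supported in $Q$.

Fix $z=p+\delta m\in\mathcal K_{2\delta}$ and put $z'=p+\delta u$. Then $G=0$ for $\|u\|>1$. For $\|u\|\le1$, equation (14) gives

$$G(z,z')=\psi(p)^2\,\kappa(m-Pu)\,\nabla\kappa(u)+O(\delta).$$

Since $\|m-Pu\|^2=\|m\|^2+\|Pu\|^2$, the leading term is odd in $u$ for each fixed $m$. Consequently

$$\Big\|\int G(z,z')\,dz'\Big\|\le C\delta^{d+1}. \tag{17}$$

Integrate the linear term of (16) against $\widetilde g(z)$, and exchange $z,z'$ in its second summand. The result is

$$-\frac2\delta\int\widetilde g(z)\Big\langle e(z),\int G(z,z')\,dz'\Big\rangle dz-\iint\frac{\widetilde g(z')-\widetilde g(z)}\delta\,\langle e(z),G(z,z')\rangle\,dz\,dz'.$$

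By (17), the first part is bounded in absolute value by

$$C\delta^d\int_{\mathcal K_{2\delta}}|\widetilde g|\,\|e\|\le C\iint_Q|\widetilde g(z)|\,\omega(z).$$

The second part and the remainder in (16) are bounded directly by the right side of (15). □

### C.4 Wasserstein bounds

**Proposition 11.** *The weight (6) gives $W_\infty(\nu,\mu)\le C\eta$ and $W_1(\nu,\mu)\le C\bar\eta$, where $\bar\eta=\delta^2+\bar\varepsilon^{\,2}/\delta^2$.*

*Proof.* Define $\lambda(g)=Z^{-1}\iint\widetilde g(z)w(z,z')\,dz\,dz'$. Its normalization $\nu_0$ is the law of $\pi(z)$ under $\Pi$. Restricting the integral to the pairs in (13) with $p=\pi(z)$ shows that $\lambda\ge c\mu$.

For the first bound, use $\omega\le\eta$. If $(z,z')\in Q$, the segment from $z$ to $z'$ lies in $\mathcal K_{5\delta}$. By (4),

$$\iint_Q|\widetilde g(z')-\widetilde g(z)|\le\int_{\|v\|\le3\delta}\int_0^1\int_{\mathcal K_{2\delta}}\|v\|\,\|\nabla\widetilde g(z+tv)\|\,dz\,dt\,dv\le C\delta^{2d-r+1}\mu(\|\nabla_{\mathcal M}g\|).$$

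Also $\iint_Q|\widetilde g(z)|\le C\delta^{2d-r}\mu(|g|)$. Lemmas 9 and 10 now give $|\lambda(g)-\mu(g)|\le C\eta\|g\|_{1,1}$. Lemma 7 yields $W_\infty(\nu_0,\mu)\le C\eta$, and $W_\infty(\nu,\nu_0)\le\varepsilon\le\eta$.

For the second bound, let $g$ be 1-Lipschitz with $\mu(g)=0$. On $Q$ we have $|\widetilde g(z)|\le\operatorname{diam}\mathcal M$ and $|\widetilde g(z')-\widetilde g(z)|\le7\delta$. Lemmas 9 and 10 give

$$|\lambda(g)|\le C\delta^2+C\delta^{r-d}\int_{\mathcal K_{2\delta}}\omega\le C\bar\eta .$$

Since $\lambda(\mathcal M)\ge c$, Kantorovich duality yields $W_1(\nu_0,\mu)\le C\bar\eta$. Finally, $\iint w\ge c\delta^{2d-r}$, so the first marginal of $\Pi$ has density at most $C\delta^{r-d}\mathbf 1_{\mathcal K_{2\delta}}$. Hence

$$W_1(\nu,\nu_0)\le\mathbb E_\Pi\|e(z)\|\le C\bar\varepsilon\le C\bar\eta .\qquad\square$$

## D CONVERGENCE ON AN IRREGULAR STATE SPACE

On a fixed Lipschitz domain, Metropolis chains with jumps of size $t$ have spectral gap of order $t^2$ (Diaconis et al., 2011). Our set $\Omega$ is only measurable, so we prove the bound we need. The proof compares a function with a local average, a device also used by Burago et al. (2014).

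**Lemma 12.** *Let $w:\mathbb R^D\to[0,1]$ be Borel, and let $a,t\in(0,1]$ with $0<\int w\le1/a$. Consider the chain (7) on $\Omega=\{w>0\}$ with $R\ge3t$. Suppose that a finite measure $\mathfrak m$ on a bounded set $\Sigma\subset\mathbb R^D$ and an exponent $n$ satisfy:*

1. *$\inf_{v\in\mathbb R}\int(F-v)^2d\mathfrak m\le a^{-1}\int\|\nabla F\|^2d\mathfrak m$ for all smooth $F$ on $\mathbb R^D$;*
2. *$w\ge a$ on $B(p,at)$ for every $p\in\Sigma$;*
3. *$at^n\le\mathfrak m(B(x,2t))\le t^n/a$ for every $x\in\Omega$;*
4. *$q(x,y)\le t^{-D}/a$ on $\Omega\times\Omega$, and $q(x,y)\ge at^{-D}$ there whenever $\|x-y\|\le3t$.*

*Then $\Pi$ is the unique invariant law. From every initial state,*

$$\|\mathrm{Law}(X_k)-\Pi\|_{\rm TV}\le Ct^{-D/2}e^{-ct^2k},$$

*where $c,C$ depend only on $a$ and $D$.*

*Proof.* Accepted moves have density

$$\Gamma(x,y)=\tfrac12\min\{q(x,y),\,q(y,x)w(y)/w(x)\}\,\mathbf 1\{\|x-y\|\le R\},\qquad x,y\in\Omega.$$

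The product $w(x)\Gamma(x,y)$ is symmetric, so the chain is reversible for $\Pi$. Condition 4 and $w\le1$ imply

$$\Gamma(x,y)\ge\tfrac12a^2t^{-D}\qquad\text{if }x\in\Omega,\ w(y)\ge a,\ \|x-y\|\le3t. \tag{18}$$

**Step 1: spectral gap.** Let $f$ be bounded and measurable on $\mathbb R^D$. Choose a smooth probability density $\vartheta$ supported in $B(0,at)$, with $\vartheta\le Ct^{-D}$ and $\|\nabla\vartheta\|\le Ct^{-D-1}$. Put $F=f*\vartheta$. For $p\in\Sigma$, define

$$V(p)=t^{-D}\int_{B(p,2t)}\int_{B(p,at)}(f(x)-f(y))^2\,w(x)\,dy\,dx .$$

Jensen's inequality gives

$$\int_{B(p,2t)}(f-F(p))^2w\le CV(p).$$

Since $\nabla F(p)=\int\nabla\vartheta(p-x)(f(x)-F(p))\,dx$, Cauchy–Schwarz and condition 2 then give $\|\nabla F(p)\|^2\le Ct^{-D-2}V(p)$.

Let $v$ be the $\mathfrak m$-average of $F$. By conditions 3 and 1,

$$\begin{aligned}at^n\int(f-v)^2w&\le\int_\Sigma\int_{B(p,2t)}(f-v)^2w\,dx\,\mathfrak m(dp)\\&\le C\int\big(V+t^D(F-v)^2\big)\,d\mathfrak m\le Ct^{-2}\int V\,d\mathfrak m .\end{aligned}$$

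Every pair $(x,y)$ contributing to $V(p)$ satisfies the conditions in (18). Fubini's theorem and the upper bound in condition 3 yield

$$\int V\,d\mathfrak m\le Ct^n\iint(f(x)-f(y))^2\,w(x)\Gamma(x,y)\,dx\,dy .$$

The spectral gap is therefore at least $ct^2$. The holding probability is at least $1/2$, so the spectrum is nonnegative. Each step thus contracts mean-zero functions in $L^2(\Pi)$ by a factor $e^{-ct^2}$.

**Step 2: arbitrary initial states.** Let $T$ be the first time that a proposal with $w(Y)\ge a$ is accepted. By condition 3, every $x\in\Omega$ lies within $2t$ of some $p\in\Sigma$. Integrating (18) over $B(p,at)$ shows that such an acceptance has probability at least $c$ from every state. Hence $\mathbb P(T>j)\le(1-c)^j$.

Conditionally on $T=j$ and on the earlier states, $X_j$ has Lebesgue density at most $Ct^{-D}$, supported in $\{w\ge a\}$. Its density relative to $\Pi$ is thus at most $Ct^{-D}$ and has $L^2(\Pi)$ norm at most $Ct^{-D/2}$. The Markov property and Step 1 give

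$$\|\mathrm{Law}(X_k)-\Pi\|_{\rm TV}\le(1-c)^{\lfloor k/2\rfloor}+Ct^{-D/2}e^{-ct^2k/2}.$$

Since $t\le1$, this proves the bound. Uniqueness follows because the bound holds from every state. □

## E PROOF OF THE MAIN THEOREM

*Proof of Theorem 3.* Both weights are bounded by a constant and supported in a fixed bounded set. Rescale them so that $w\le1$. We first verify conditions 1–3 of Lemma 12 with a uniform constant $a$.

**JL.** Let $t>0$ satisfy $4\varepsilon\le t\le\sqrt{h_0}$, so that $3t\le\rho=R$. Take $n=d$, and let $\mathfrak m$ be Lebesgue measure on $\Sigma=\mathcal T_{\rho-t}$.

The domain $\mathcal T_\rho$ is bounded and connected with $C^1$ boundary, so it satisfies a Poincaré inequality. The map $p+v\mapsto p+(1-t/\rho)v$, for $v\in N_p$, sends it diffeomorphically onto $\Sigma$. This map and its inverse have uniformly bounded derivatives, which gives condition 1.

Condition 2 follows from (9), because $B(p,t/2)\subset\mathcal K_{\rho-\varepsilon}$ for $p\in\Sigma$.

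For condition 3, let $x\in\Omega$, so that $\mathsf d(x)\le\rho+t/4$. Move $x$ toward $\pi(x)$ by $\min\{3t/2,\mathsf d(x)\}$. The resulting point is within $\rho-5t/4$ of $\mathcal M$. The open ball of radius $t/4$ around it lies in $\Sigma\cap B(x,2t)$. The upper bound is immediate.

**CL.** Take $t=\delta$ and $n=r$. Let $\mathfrak m$ be the image of $\mathrm{vol}_{\mathcal M}$ on $\Sigma=\{(p,p):p\in\mathcal M\}$. Condition 1 is the Poincaré inequality on $\mathcal M$ applied to $p\mapsto F(p,p)$. Condition 2 follows from (13).

Let $x=(z,z')\in\Omega$ and $p\in\mathcal M$. If $\|p-\pi(z)\|\le\delta/4$, then (12) gives $\|x-(p,p)\|\le\frac{11}8\sqrt2\,\delta<2\delta$. Conversely, $\|x-(p,p)\|<2\delta$ implies $\|p-\pi(z)\|<4\delta$. Thus $\mathfrak m(B(x,2\delta))\asymp\delta^r$, which is condition 3.

**The proposal density.** The drift $b$ is uniformly bounded on $\Omega$. If $h=t^2$, the Gaussian density $q$ therefore satisfies condition 4 with a uniform constant. Lemma 12, with $t=\sqrt h$, proves (b).

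For any other $h\in(0,h_0]$, use $t=\sqrt{h_0}$ for JL and $t=\delta$ for CL. Condition 4 still holds for some $a>0$, now depending on $h$ and $t$. So $\Pi$ is the unique invariant law for every $h$, and it does not depend on $h$. Propositions 8 and 11 concern only $\Pi$, and they give (a) and (c). □

## F PROOF OF THE LOWER BOUND

*Proof of Proposition 4.* Choose $p_0\in\mathcal M$ and a unit vector $u\in N_{p_0}$. For small $s>0$, let $\mathcal M'=\mathcal M+su$. Its projection is $\pi'(x)=su+\pi(x-su)$. Its tangent and curvature operators at $\pi'(x)$ equal those of $\mathcal M$ at $\pi(x-su)$.

The projection $\pi$, the operators $P$ and $H$, and the quadratic forms $\xi\mapsto\mathrm{II}_p(P(p)\xi,P(p)\xi)$ depend on the base point in a $C^1$ manner. The exact operators of $\mathcal M$ are therefore oracles for $\mathcal M'$, on its tube of radius $\tau_{\rm or}$, with all four errors at most $C_1s$. They have zero error for $\mathcal M$. Take $s=\varepsilon/C_1$.

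Let $g\in C_c^3(\mathbb R^d)$ equal $\langle u,x-\pi(x)\rangle$ near $\mathcal M$. Then $\mu(g)=0$, while uniformly for $p\in\mathcal M$,

$$g(p+su)=s\,\|(I-P(p))u\|^2+O(s^2).$$

The coefficient of $s$ is nonnegative, and it is at least $1/2$ on a fixed neighbourhood of $p_0$. The density of $\mu'$ relative to volume is bounded below uniformly in small $s$. Hence $\mu'(g)\ge cs$. An algorithm receives identical inputs in the two problems and so has the same output law. The triangle inequality proves the claim. □

## G PROOFS OF THE COROLLARIES

*Proof of Corollary 5.* Let $\pi_\sigma(x)=x+\sigma^2s_\sigma(x)$. By Tweedie's formula, $\pi_\sigma(x)=\mathbb E[Y\mid Y+\sigma\xi=x]$, where $Y$ has the data law. We first show that

$$\|\pi_\sigma-\pi\|\le C\sigma^2\quad\text{on }\mathcal K_{5\sigma}. \tag{19}$$

This is a routine Laplace expansion, of the kind used by Kharitenko et al. (2025) and Li et al. (2026).

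Let $x=p+n$ with $n\in N_p$ and $\|n\|\le5\sigma$. Near $p$, write $\mathcal M$ as a graph $p+v+\zeta(v)$ over a ball of fixed radius in $T_p\mathcal M$. Here $\zeta(v)\in N_p$, $\|\zeta(v)\|\le C\|v\|^2$ and $\|D\zeta(v)\|\le C\|v\|$. The rest of $\mathcal M$ has posterior mass $O(e^{-c/\sigma^2})$.

In the variable $u=v/\sigma$, the posterior density on the graph is proportional to

$$e^{-\|u\|^2/2+\Xi}\,\big(1+O(\sigma\|u\|)\big),\qquad\Xi=\frac{2\langle n,\zeta\rangle-\|\zeta\|^2}{2\sigma^2}.$$

For small $\sigma$ we have $\Xi\le\|u\|^2/4$ and $|\Xi|\le C\sigma(1+\|u\|^4)$. The displayed expression is therefore

$$e^{-\|u\|^2/2}+O\big(\sigma(1+\|u\|^5)e^{-\|u\|^2/4}\big).$$

The domain is a ball centred at zero, so the posterior mean of $u$ is $O(\sigma)$ and its second moment is $O(1)$. Since $Y-p=\sigma u+O(\sigma^2\|u\|^2)$, (19) follows.

Now $\|e\|\le\sigma/10+C\sigma^2\le\sigma/8$ on $\mathcal K_{5\sigma}$. For $x\in\mathcal K_{2\sigma}$, integrating over $\mathcal M\cap B(\pi(x),\sigma)$ gives $q_\sigma(x)\ge c\sigma^{r-d}$. As $\mathcal K_{2\sigma}$ has volume $\asymp\sigma^{d-r}$,

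$$\bar\varepsilon^{\,2}\le C\sigma^4\big(1+\mathbb E_{q_\sigma}\|\widehat s-s_\sigma\|^2\big).$$

Theorem 3(c) with $\delta=\sigma$ completes the proof. □

*Proof of Corollary 6.* The gradient of $\mathsf d^2/2$ is $x-\pi(x)$, which is $C^2$. Central differences of $\mathsf d^2/2$ at scale $\delta$ therefore approximate this gradient within $C\delta^2$.

The Hausdorff bound gives $|\mathrm{dist}(\cdot,A)-\mathsf d|\le\Delta$. Hence $|\mathrm{dist}(\cdot,A)^2-\mathsf d^2|\le\Delta(12\delta+\Delta)$ on $\mathcal K_{6\delta}$. It follows that, on $\mathcal K_{5\delta}$,

$$\|\widehat\pi-\pi\|\le C\big(\delta^2+\Delta+\Delta^2/\delta\big)\le C\Delta .$$

For small $\Delta$ this is at most $\delta/8$. Theorem 3(a) gives $W_\infty(\nu,\mu)\le C(\delta^2+\Delta^2/\delta^2)\le C\Delta$. □
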